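\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\blue}{\mathsf{b}}
\newcommand{\red}{\mathsf{r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\conv}{\operatorname{conv}}

\title{\LARGE\bf The Randomness Required for Deception and\\ Counter-Deception in Adversarial Graph Traversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much randomization is needed in adversarial graph traversal, a turn-based game with public moves in which a mobile agent has a private goal and an adversary with private capabilities alters edge costs.
Suppose that the number of types is fixed and that the adversary can alter the terrain at most $R$ times.
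We prove that $O(R/\epsilon^2)$ random bits allow the agent, and $O(R\log(1/\epsilon))$ bits allow the adversary, to secure the game value within relative error $\epsilon$.
These bounds do not depend on the graph, its weights, the priors, the duration of play, or the number of robots.
Both are tight up to constant factors in the worst case, already with two goals and one adversary type.
For large $R$, there are games in which deception nearly halves the cost, yet an agent limited to a sufficiently small multiple of $R$ bits gains almost nothing from its secret.
Finally, we consider any finite zero-sum game tree with public moves, independent private types, and no other chance moves.
For a fixed number of types and a fixed small error, we show that its worst-case demand for randomness is determined, up to constants, by one combinatorial parameter.
\end{abstract}

\section{Introduction}
\noindent
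A finite turn-based game with complete information can be played optimally without randomization.
Private information changes this.
An informed player randomizes to control what its actions reveal, and an uninformed player randomizes to protect itself against several opponents at once.
The number of plans that a player must mix is therefore a basic measure of the complexity of deception and counter-deception.

A representative setting is the Adversarial Graph Traversal (AGT) game of Rostobaya, Berneburg and Shishika~\cite{agt}, which builds on~\cite{berneburg}.
Blue travels toward a private goal, while Red changes edge costs using private capabilities.
In~\cite{agt}, the game is solved by a variant of the Extensive-Form Double Oracle (XDO) algorithm~\cite{xdo}, which is useful when a small part of the strategy space contains an approximate equilibrium.
The equilibria reported there mix very few paths.
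In a related game with two goals, two paths per type always suffice~\cite{dpp}.
Neither work determines whether such simplicity persists in AGT games on large graphs, where information can be released gradually over many steps.

Existing bounds do not settle this question, because they grow with the game.
Sampling gives an approximately optimal strategy whose support is logarithmic in the number of the opponent's pure strategies~\cite{althofer,lipton}, and exact supports are bounded by the size of the game tree~\cite{koller}.
For AGT, both give a number of plans exponential in the horizon, and hence a number of random bits proportional to it.
The amount of private information bounds the number of actions needed at one public node~\cite{schmid}, but this bound multiplies along a trajectory.
Repeated simultaneous-move games can indeed require randomness proportional to the horizon~\cite{neyman,hubacek}.
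Exponential lower bounds are also known for the normal-form double oracle algorithm in simultaneous-move games~\cite{zhang}.

We show that in AGT the horizon is the wrong parameter.
What matters is the number of times Red can intervene, which is called its ammo in~\cite{berneburg}.
Red may choose the time of each intervention adaptively among arbitrarily many steps, so a union bound over its choices would bring back the horizon.
We instead prove a version of Carath\'eodory's theorem that withstands adaptive interruptions.
We apply it jointly to a player's type probabilities and to the payoffs of the opposing types, so that one construction handles both deception and counter-deception.

The contributions of this paper are:
(i)~bounds on the randomness needed by each player in two-sided AGT games with a bounded number of terrain changes, independent of the graph and the horizon;
(ii)~lower bounds that match them for a fixed number of types, and that also limit the efficiency of XDO;
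(iii)~games in which nearly the entire Value of Information is lost without enough randomness; and
(iv)~a characterization of the finite public-move game trees on which a bounded amount of randomness suffices, for fixed numbers of types and fixed small error.

\section{Problem Formulation}
\noindent
We first recall the game of~\cite{agt} and then define the resource that we measure.

\paragraph*{Notation}
The players are $i\in\{\blue,\red\}$, and $-i$ is the opponent of $i$.
The probability simplex in $\mathbb{R}^m$ is $\Delta_m$, and $\|\cdot\|$ is the Euclidean norm.
For a sequence $x_t$ we write $\Delta x_t=x_t-x_{t-1}$.
From here on, constants in $O(\cdot)$ are absolute.

\subsection{Incomplete-information Game \cite{agt}}
\noindent
The terrain graphs $G^1,\dots,G^K$ share a finite directed graph and have different positive edge weights.
Nature draws independent types $\theta^i\in\Theta^i$ from known priors $\rho^i$ and tells each player its own type.
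We discard types of probability zero and let
\[
m\triangleq|\Theta^\blue|+|\Theta^\red|.
\]
Blue's type specifies a goal set, which is reachable from every node.
Red's type specifies an action graph on $\{1,\dots,K\}$ with all self-loops.
The initial position and terrain are given.

At even times Blue traverses an edge and pays its current weight.
At odd times Red selects the next terrain along an edge of its action graph.
All moves are public, and play ends when Blue enters its goal set.
Blue minimizes, and Red maximizes, the expected total cost.
We denote the value by $V$.

The game has \emph{budget} $R\ge1$ if, in the action graph of every Red type, each walk from the initial terrain uses at most $R$ edges that are not self-loops.
This covers limited ammo as in~\cite{berneburg}, by including the ammo count in the terrain index.
It also covers irreversible changes, for which $R<K$ suffices.

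\subsection{Strategies with Limited Randomness}
\noindent
A \emph{plan} for a type is a deterministic map from public histories to its legal actions.

\begin{definition}
A \emph{$B$-bit strategy} assigns to each type a list of $2^B$ plans, possibly with repetitions, from which it privately draws one uniformly.
A Blue strategy is \emph{$\epsilon$-optimal} if its expected cost is at most $(1+\epsilon)V$ against every Red strategy.
A Red strategy is $\epsilon$-optimal if the expected cost is at least $(1-\epsilon)V$ against every Blue strategy.
\end{definition}

Two $\epsilon$-optimal strategies form a $2\epsilon V$-Nash equilibrium.
Our upper bounds produce $B$-bit strategies.
Our lower bounds allow plans to be mixed with arbitrary probabilities.

\subsection{Multi-agent Scenario}
\noindent
A team of robots is represented by one agent on a joint graph~\cite{berneburg}.
This enlarges the graph exponentially but changes neither $R$ nor $m$.
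Our upper bounds therefore hold for teams of any size.

\section{Solution Method}\label{sec:method}
\noindent
We work with a general class of finite games that contains the truncations of AGT.
We divide such a game into phases and then construct a procedure that traverses the phases with few lotteries.

\subsection{Public Games and Phases}
\noindent
A \emph{public game} is a finite rooted tree whose internal nodes belong to Blue or Red.
Types are drawn as above, all moves are observed, and at a leaf $\ell$ Blue pays $u(\ell,\theta^\blue,\theta^\red)\ge0$.

\begin{definition}
Partition the nodes into connected subtrees, called \emph{phases}.
A phase is \emph{passive for $i$} if each node of player $i$ in it has at most one child in it.
The partition is a \emph{$k$-phase decomposition} if every phase is passive for at least one player and every root-to-leaf path meets at most $k$ phases.
\end{definition}

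In AGT, the periods between terrain changes are passive for Red.

Fix a player $i$.
Suppose that each node $h$ carries a compact convex set $W_h\subseteq\Delta_m$, possibly empty, such that at internal nodes
\begin{equation}\label{eq:sets}
W_h=\begin{cases}
\conv\bigcup_g W_g,& h\text{ belongs to }i,\\
\bigcap_g W_g,& h\text{ belongs to }-i,
\end{cases}
\end{equation}
where $g$ ranges over the children of $h$.
This is the usual recursion for vector guarantees~\cite{chen}, and the use of vector guarantees under incomplete information goes back to~\cite{blackwell,aumann}.
In our application there is one coordinate for each type of either player.

A \emph{protocol} is a finite procedure that chooses the moves of $i$ with the help of lotteries.
Each of its \emph{outcomes} either reaches a leaf $\ell$ and reports a label in $W_\ell$, or aborts and reports the label $0$.
An \emph{opponent rule} chooses the moves of $-i$ deterministically and may use the results of all past lotteries.
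Given $Z_0\in W_{\mathrm{root}}$ and $\alpha\in(0,1]$, we seek a protocol with few outcomes whose expected label is within $\alpha$ of $Z_0$ under every opponent rule.

\subsection{The Protocol}\label{sec:protocol}
\noindent
Fix a $k$-phase decomposition and set
\[
\delta_0^2=\frac{\alpha^2}{128k},\qquad \nu=\frac{\alpha^2}{144},\qquad M=\Big\lceil\frac{k}{\nu^2}\Big\rceil .
\]
The state consists of a node $h$, a point $Z\in W_h$, and a vector $Y\in\mathbb{R}^m$.
Initially $Y=Z=Z_0$.
The vector $Y$ will be a martingale, and $e\triangleq Z-Y$ is the error.

Before each step, the protocol aborts if $\|e\|>1$ or if $M$ exit lotteries, defined below, have been held.
Otherwise, if $h$ is a leaf, it reports $Z$.
At any other node it takes a waiting step if the phase is passive for $i$, and a steering step if it is not.

\paragraph*{Steering step}
Give each opponent node in the phase a default child, namely its child in the phase if it has one, and any child otherwise.
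For the current radius $\delta$, let
\[
U=\{X:\ \|X-Z\|\le\delta,\ |\langle e,X-Z\rangle|\le\delta^2\}.
\]
A point of $U$ is \emph{tight} if one of these inequalities is an equality.
A \emph{route} is a downward path from $h$, possibly of length zero, that takes default children at opponent nodes, lies in the phase except possibly for its last node, and has $W_g\cap U\ne\emptyset$ at each of its nodes $g$.
It is \emph{complete} if it ends at a leaf or outside the phase.
To follow a route is to play along it until it ends or the opponent deviates.

If no route is complete, then $Z=\sum_j\beta_jX_j$ is a convex combination of at most $m$ tight points, where $X_j\in W_{g_j}$ and $g_j$ is the end of a route, called route $j$.
This is proved in the appendix.
The protocol uses the first applicable rule:
\begin{itemize}
\item[S1.] If a complete route exists, follow it.
\item[S2.] If $\langle e,X_j-Z\rangle=-\delta^2$ for some $j$, follow route $j$.
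\item[S3.] Draw $j$ with probability $\beta_j$, add $X_j-Z$ to $Y$, and follow route $j$.
\end{itemize}
If route $j$ is followed to its end in S2 or S3, the new $Z$ is $X_j$.
In all other cases it is any point of $W_g\cap U$, where $g$ is the node reached.

The radius changes in epochs $n=0,1,\dots$.
Epoch $n$ uses $\delta=\delta_n\triangleq2^n\delta_0$ and ends after $\lceil144/\delta_n^2\rceil$ uses of S3.

\paragraph*{Waiting step}
At an opponent node, the opponent moves and $Y,Z$ are unchanged.
At a node of $i$, let $F$ be the convex hull of the sets $W_g$ of the children outside the phase.
If $Z\in F$, put $X=Z$ and hold the lottery below.

Otherwise $h$ has a child $g$ in the phase.
If $Z\in W_g$, move to $g$.
If not, $Z$ lies between some $Z'\in W_g$ and some $X\in F$.
Replace $Z$ by the point of the segment $[Z,Z']$ nearest to $Y$.
If this point is $Z'$, move to $g$; if not, hold the lottery.

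For the \emph{exit lottery}, write $X=\sum_j\beta_jX_j$ as a convex combination of at most $m$ points $X_j\in W_{g_j}$, where the $g_j$ are children outside the phase.
With probability $\nu\beta_j$, move to $g_j$ and add $X_j-Z$ to both $Y$ and $Z$.
With probability $1-\nu$, remain at $h$ and subtract $\frac{\nu}{1-\nu}(X-Z)$ from $Y$.
Remaining at $h$ is internal to the protocol and is not a move of the game.

\section{Theoretical Results}\label{sec:results}
\noindent
We first bound the randomness that is sufficient and then show that it is necessary.
We next relate randomness to the Value of Information, and finally treat arbitrary public games.

\subsection{Sufficient Randomness}
\noindent
A steering step increases the error only when a phase ends, however long its route is.
This is why the following bound does not involve the size of the tree.

\begin{prop}\label{prop:protocol}
The protocol of Section~\ref{sec:protocol} is well defined and finite.
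Under every opponent rule, its expected label is within distance $\alpha$ of $Z_0$, and it has at most $L$ possible outcomes, where $\log L=O(k\alpha^{-2}\log m)$.
If every phase is passive for $i$, one can take $\log L=O(k\log(m/\alpha))$.
\end{prop}
\begin{proof}
See appendix.
\end{proof}

The protocol does not depend on the player's type.
The next result uses its labels to build a separate list of plans for each type.

\begin{prop}\label{prop:public}
Let $\epsilon\in(0,1]$.
In a public game with a $k$-phase decomposition, each player has an $\epsilon$-optimal $B$-bit strategy with $B=O(k\epsilon^{-2}m^2\log m)$.
If every phase is passive for that player, then $B=O(k\log(m/\epsilon))$ suffices.
\end{prop}
\begin{proof}
See appendix.
\end{proof}

\begin{theorem}\label{th:upper}
Let $\epsilon\in(0,1]$.
In every AGT game with budget $R$, Blue and Red have $\epsilon$-optimal strategies that use, respectively,
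\[
O\Big(\frac{R\,m^2\log m}{\epsilon^2}\Big)\quad\text{and}\quad O\Big(R\log\frac m\epsilon\Big)
\]
random bits.
\end{theorem}
\begin{proof}
See appendix.
\end{proof}

For $R=1$, a Blue plan amounts to one walk, abandoned for a shortest path if the terrain changes.
Thus a number of walks that depends only on $m$ and $\epsilon$ is enough on every graph.

\subsection{Necessary Randomness}
\noindent
The two bounds depend very differently on $\epsilon$.
The next result shows that this difference is real.

\begin{theorem}\label{th:lower}
There are absolute constants $c,\epsilon_0>0$ such that, for every $R\ge1$ and $\epsilon\in(0,\epsilon_0]$, each of the following holds in some AGT game with budget $R$, two equally likely goals, and one Red type.
\begin{itemize}
\item[(i)] In every $\epsilon$-optimal Blue strategy, some type mixes at least $2^{cR/\epsilon^2}$ plans.
\item[(ii)] Every $\epsilon$-optimal Red strategy mixes at least $(1/\epsilon)^{cR}$ plans.
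\end{itemize}
The game in (i) has $V\ge1$, out-degree at most three, $2R+1$ terrain graphs, and a number of nodes polynomial in $R/\epsilon$.
\end{theorem}
\begin{proof}
See appendix.
\end{proof}

\begin{corollary}\label{cor:xdo}
On the games of Theorem~\ref{th:lower}(i), if the XDO algorithm of~\cite{agt} returns an $(\epsilon/2)$-Nash equilibrium, then its restricted game has at least $(2^{cR/\epsilon^2}-1)/2$ Blue information sets.
\end{corollary}
\begin{proof}
Since $V\ge1$, the returned Blue strategy is $\epsilon$-optimal.
It is pure outside the $S$ Blue information sets of the restricted game.
Implement it with one uniform number in $[0,1)$, dividing the current interval among the actions at each decision.
Each of the $S$ information sets adds at most two cut points, and numbers between consecutive cut points give the same plan.
Hence each type mixes at most $2S+1$ plans.
\end{proof}

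The restricted game can therefore be superpolynomial in the number of nodes and $1/\epsilon$, even with three terrain graphs and one irreversible change.

\subsection{Value of Information}
\noindent
Consider two equally likely goals and one Red type.
Let $V_{\mathrm{CI}}$ be the average of the two complete-information values.
The Value of Information of~\cite{agt} is then $1-V/V_{\mathrm{CI}}$.
Red can always play as if it faced the type with the larger complete-information value, so $V_{\mathrm{CI}}\le2V$.
Hence the Value of Information is at most $1/2$.

\begin{theorem}\label{th:voi}
For every $\eta\in(0,1)$ there is $c_\eta>0$ with the following property.
For all sufficiently large $R$, there is an AGT game with budget $R$, two equally likely goals, and one Red type, in which every Blue strategy that mixes at most $2^{c_\eta R}$ plans per type has worst-case expected cost at least $(2-\eta)V$.
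\end{theorem}
\begin{proof}
See appendix.
\end{proof}

Applying this to Blue's pure complete-information plans gives $V_{\mathrm{CI}}\ge(2-\eta)V$.
The secret is therefore almost as valuable as it can be.
With $c_\eta R$ bits Blue saves at most a fraction $\eta/2$ of $V_{\mathrm{CI}}$, while by Theorem~\ref{th:upper} a larger constant multiple of $R$ bits saves almost half.

\subsection{General Public Games}
\noindent
The budget is a special case of a parameter of the game tree, which we define in the spirit of Littlestone's mistake trees~\cite{littlestone}.

\begin{definition}
An \emph{$i$-fork} of depth $0$ is any node.
An $i$-fork of depth $j+1$ is a node of player $i$ together with two $(-i)$-forks of depth $j$ that lie in the subtrees of two different children.
The \emph{alternation depth} $D$ of a tree is the largest depth of a fork in it.
\end{definition}

\begin{theorem}\label{th:depth}
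Consider a finite tree of alternation depth $D$.
\begin{itemize}
\item[(i)] In every public game on this tree, and for every $\epsilon\in(0,1]$, both players have $\epsilon$-optimal strategies with $O((D+1)\epsilon^{-2}m^2\log m)$ bits.
\item[(ii)] If $D$ exceeds an absolute constant, there is a public game on this tree, with two Blue types and one Red type, in which every $\epsilon_0$-optimal Blue strategy needs $\Omega(D)$ bits.
\end{itemize}
\end{theorem}
\begin{proof}
See appendix.
\end{proof}

Thus, for at most $m$ types with $m\ge3$ fixed, and for fixed $\epsilon\le\epsilon_0$, a family of trees admits $\epsilon$-optimal strategies of bounded support for all costs if and only if its alternation depth is bounded.

\section{Illustrative Games}\label{sec:games}
\noindent
This section presents the two games behind the lower bounds.
The first isolates deception and the second isolates counter-deception.

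Both are \emph{staged games}.
By this we mean a public game described by a finite acyclic graph, with equally likely Blue types $\theta\in\{0,1\}$ and one Red type.
Each Red node has one \emph{pass} edge, and its other edges are \emph{strikes} with distinct labels.
Each node $v$ records the number $j(v)\le R$ of strikes made before it.

\begin{lemma}\label{lem:embed}
For every staged game of value $V$ and every $\eta>0$, there is an AGT game with budget $R$, two equally likely goals, one Red type, and value in $[V,V+\eta]$.
Every strategy in it induces a strategy of the staged game that mixes no more plans and whose guarantee is worse by at most $\eta$.
The AGT game has three additional nodes, and it has $1+aR$ terrain graphs if there are $a$ labels.
\end{lemma}
\begin{proof}
See appendix.
\end{proof}

\subsection{Forecast Game: Blue Must Randomize}
\noindent
The parameters are an even integer $n$, a multiple $T$ of $n^2$, and a penalty $\kappa>0$.
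Blue's position $z$ starts at $1/2$, and a pair of costs $(c_0,c_1)$ starts at $(1,1)$.
In each round Blue moves $z$ by $\pm1/n$.
Red then places any number of bets, one at a time, and passes.
A bet with stake $b$, chosen from a finite menu, is a strike that adds $b(\theta-z)$ to $c_\theta$ for both $\theta$.
It is allowed if both costs remain nonnegative and fewer than $R$ bets have been placed.
The game ends after the round in which $z\in\{0,1\}$, or after round $T$.
Blue then pays
\[
c_\theta+\kappa\,\mathbf 1\{z\ne\theta\}.
\]

In words, Red shifts cost between the two goals at an exchange rate set by Blue's position.
Blue can make every such shift worthless.
Let type~$1$ move to $z'=z\pm1/n$ with probability $z'/(2z)$, and let type~$0$ do so with probability $(1-z')/(2(1-z))$.
Then Red's belief that $\theta=1$ always equals $z$, so each bet has mean zero.
The position is a simple random walk, with expected absorption time at most $n^2/4$ from any point.
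It therefore survives each block of $n^2$ rounds with probability at most $1/2$.
Since Red may always pass,
\begin{equation}\label{eq:value}
1\le V\le1+\kappa\,2^{-T/n^2}.
\end{equation}

This strategy randomizes in every round.
With few plans, Red's belief must instead move in occasional jumps, which the position cannot follow at once.
Red profits from the gap, much as a bettor profits from an uncalibrated forecaster~\cite{foster}.

\subsection{Offer Game: Red Must Randomize}
\noindent
The parameters are $\lambda\in(0,1)$, a horizon $T$, and a finite set of \emph{offers} $v\in\mathbb{R}^2$ of common length $J<1/2$.
The cost vector $\mathbf c=(c_0,c_1)$ starts at $\mathbf 1=(1,1)$.
In each round Blue either stops or makes an offer $v$.
Red strikes ($\xi=1$) or passes ($\xi=0$), and $(\xi-\lambda)v$ is added to $\mathbf c$.
Play also stops after $R$ strikes, after $T$ rounds, or when $\|\mathbf c-\mathbf 1\|>1/2$.
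Blue pays $c_\theta$, which is positive.

Red makes $\mathbf c$ a martingale by striking with probability $\lambda$ in every round, and Blue may stop immediately.
Hence $V=1$.
If Red's strike probabilities are often far from $\lambda$, then Blue can choose offers for which Red's errors accumulate, as in vector balancing games~\cite{spencer}.

\section{Conclusion}
\noindent
We determined the worst-case amount of randomness needed in AGT games with a fixed number of types and at most $R$ terrain changes.
It is of order $R/\epsilon^2$ bits for Blue and $R\log(1/\epsilon)$ bits for Red, regardless of the size of the graph or the team.
For general public games, alternation depth takes the place of $R$.
These results count plans.
They do not bound the size of one plan, and our construction works on the game tree, so we do not claim that it is computationally efficient.
The optimal dependence on the number of types remains open.

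\appendix

\subsection{Proof of Proposition~\ref{prop:protocol}}
\noindent
\emph{The steering step is well defined.}
Suppose that no route is complete.
Let $\mathcal X$ be the set of tight points that lie in $W_g$ for the end $g$ of some route.
We show by backward induction that $W_g\cap U\subseteq\conv\mathcal X$ for each such $g$.
Since its route is not complete, $g$ is an internal node of the phase.

If $g$ belongs to the opponent, then $W_g$ is contained in the set of its default child.
The route extends to that child, and induction applies.
If $g$ belongs to $i$, take an extreme point $X$ of $W_g\cap U$.
If $X$ is tight, then $X\in\mathcal X$.
Otherwise $X$ is interior to $U$, so it is an extreme point of $W_g$.
By~\eqref{eq:sets} it lies in the set of some child, to which the route extends, and induction gives $X\in\conv\mathcal X$.
A compact convex set is the convex hull of its extreme points, which completes the induction.

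Taking $g=h$ and applying Carath\'eodory's theorem in $\Delta_m$ gives the required decomposition of $Z$.
Also, if the opponent deviates from a route to a node $g$, then $g$ is outside the phase, and $W_g$ meets $U$ by~\eqref{eq:sets}.

\emph{Effect of a steering step.}
Let $e'$ be the new error.
If the route in S2 is followed to its end, then $\|e'\|^2\le\|e\|^2-\delta^2$.
If the route in S3 is followed to its end, then $e'=e$.
In every other case $e'=e+X-X'$ with $X,X'\in U$, and so
\begin{equation}\label{eq:interrupt}
\|e'\|^2\le\|e\|^2+8\delta^2 .
\end{equation}
In these cases the play leaves a phase or reaches a leaf, so they occur at most $k$ times.

In S3, the numbers $\langle e,X_j-Z\rangle$ lie in $(-\delta^2,\delta^2]$ and have mean zero.
They therefore equal $\delta^2$ with probability at most $1/2$.
For all other $j$, tightness gives $\|X_j-Z\|=\delta$.
Hence S3 satisfies
\begin{equation}\label{eq:progress}
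\E\|\Delta Y\|^2\ge\delta^2/2,
\end{equation}
and it is possible only when $\delta^2\le2$, the squared diameter of $\Delta_m$.
The number of uses of S3 is thus at most
\begin{equation}\label{eq:count}
\sum_{n\ge0}146/\delta_n^2\le195/\delta_0^2 .
\end{equation}

\emph{Effect of a waiting step.}
Replacing $Z$ by the nearest point of $[Z,Z']$ keeps $Z$ in $W_h$ and does not increase $\|e\|$.
If the new $Z$ differs from $Z'$, its optimality gives $\langle e,Z'-Z\rangle\ge0$.
So $\langle e,X-Z\rangle\le0$ whenever an exit lottery is held.

Put $\nu'=\nu/(1-\nu)\le2\nu$.
An exit leaves $e$ unchanged, and otherwise $e'=e+\nu'(X-Z)$.
By convexity, $\E\|\Delta Y\|^2\ge\nu\|X-Z\|^2$.
The expected increase of $\|e\|^2$ is therefore at most
\begin{equation}\label{eq:wait}
(1-\nu)\nu'^2\|X-Z\|^2\le2\nu\,\E\|\Delta Y\|^2 .
\end{equation}

\emph{Finiteness.}
The number of lotteries of both kinds is bounded.
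Every other step moves down the tree or lowers $\|e\|^2$ by at least $\delta_0^2$.
Hence the protocol is finite.

\emph{Accuracy.}
Fix an opponent rule.
Both kinds of lottery have $\E\Delta Y=0$, so $Y$ is a martingale.
Each step starts with $\|e\|\le1$.
After a lottery, $Y$ equals $X_j-e$ or $Z-e-\nu'(X-Z)$, so $\|Y\|\le3$ throughout.
From any state, the expected sum of all future $\|\Delta Y\|^2$ is therefore at most $9$.

By~\eqref{eq:progress}, once epoch $n$ starts, it contains at most $18/\delta_n^2$ uses of S3 in expectation.
By Markov's inequality, it is completed with probability at most $1/8$.
So epoch $n$ is reached with probability at most $8^{-n}$.
Combining this with~\eqref{eq:interrupt} and~\eqref{eq:wait}, the final error satisfies
\[
\E\|e\|^2\le\sum_{n\ge0}8^{-n}\,8k\delta_n^2+18\nu=\frac{\alpha^2}{4}.
\]

Each exit lottery leaves a phase with probability $\nu$, so at most $k/\nu$ are held in expectation.
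By Markov's inequality, the protocol aborts with probability at most $\alpha^2/4+\nu$.
Since $\E Y=Z_0$ and $\|Z\|\le1$, the expected label is within $\alpha/2+\alpha^2/4+\nu\le\alpha$ of $Z_0$.

\emph{Counting.}
Under a fixed opponent rule, an outcome is determined by the sequence of results of S3 and the sequence of results of exit lotteries.
By~\eqref{eq:count}, the first has at most $m^{195/\delta_0^2}$ possibilities after padding to a fixed length.
The second, padded to length $M$, has at most $k$ exits, and hence at most
\[
\sum_{j\le k}\binom Mj m^j\le\Big(\frac{3Mm}{k}\Big)^k\le\Big(\frac{6m}{\nu^2}\Big)^k
\]
possibilities.
Let $L$ be the product of these two bounds.
If every phase is passive for $i$, the first factor is not needed. \qed

\subsection{Proof of Proposition~\ref{prop:public}}
\noindent
If $V=0$, every Red plan is optimal, and so is every plan used by an optimal Blue strategy.
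Assume $V>0$.
Let $\theta\in\Theta^i$ denote the player's types and $\phi\in\Theta^{-i}$ the opponent's.
Put $n=|\Theta^{-i}|$ and
\[
a_{\theta\phi}(\ell)=n\,\rho^i(\theta)\rho^{-i}(\phi)\,u_{\theta\phi}(\ell)/V,
\]
where $u_{\theta\phi}(\ell)$ is the cost at $\ell$ for these types.

\emph{The sets $W_h$.}
For a leaf $\ell$ and $i=\blue$, define the cone
\[
C_\ell=\Big\{(x,y)\in\mathbb{R}^m_{\ge0}:\ y_\phi\ge\sum_\theta a_{\theta\phi}(\ell)x_\theta\ \ \forall\phi\Big\}.
\]
For $i=\red$, reverse the inequality on $y_\phi$.
Let $C_h$ be the sum of the children's cones at nodes of $i$, and their intersection at opponent nodes.
These are polyhedral cones in $\mathbb{R}^m_{\ge0}$, so the sets $W_h=C_h\cap\Delta_m$ satisfy~\eqref{eq:sets}.
For Blue, every $C_h$ is closed under increasing $y$.
For Red, it is closed under decreasing $y$ within the orthant.

Fix an optimal behavioral strategy of $i$.
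Let $x_\theta(h)$ be the product of the action probabilities of type $\theta$ on the path to $h$.
At leaves put $y_\phi=\sum_\theta a_{\theta\phi}x_\theta$.
Propagate $y_\phi$ upward by sums at nodes of $i$.
At opponent nodes use maxima if $i=\blue$ and minima if $i=\red$.
By induction, $(x(h),y(h))\in C_h$.

At the root every $x_\theta$ equals $1$.
The recursion computes a best response for each opposing type, so $\sum_\phi y_\phi=n$ there.
Thus the root vector divided by $m$ is a point $Z_0\in W_{\mathrm{root}}$.

Apply Proposition~\ref{prop:protocol} with $\beta=\epsilon/5$ and $\alpha=\beta/m$, and view the protocol as a tree.
For an outcome $\omega$, let $\pi(\omega)$ be the product of its lottery probabilities, and let $(x(\omega),y(\omega))$ be $m$ times its label.
Under every opponent rule, each coordinate of $\sum_\omega\pi(\omega)(x(\omega),y(\omega))$, summed over the possible outcomes, is within $\beta$ of its root value.
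Let $B=\lceil\log_2(L/\beta)\rceil$, which has the claimed order.

\emph{Blue's plans.}
Put $Q=2^B/(1-2\beta)$.
For type $\theta$, give outcome $\omega$ the capacity $\lfloor Q\pi(\omega)x_\theta(\omega)\rfloor$.
Propagate capacities upward by sums at lotteries and minima at opponent nodes.
The root capacity is the minimum, over opponent rules, of the total capacity of the possible outcomes.
It is therefore at least
\[
Q(1-\beta)-L\ge Q(1-2\beta)=2^B .
\]

Place $2^B$ tokens at the root.
At a lottery, divide the tokens among the results without exceeding their capacities.
At an opponent node, send a copy of every token to each child.
A token fixes the result of every lottery that it meets, and it never reaches an aborted outcome, whose capacity is zero.
It therefore defines a plan.
These plans form the list of type $\theta$.

Let each Red type $\phi$ choose any plan.
This plan is also an opponent rule; let $\Omega_\phi$ be its set of possible outcomes.
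At most $Q\pi(\omega)x_\theta(\omega)$ of the plans of type $\theta$ end at $\omega\in\Omega_\phi$.
By the definition of $C_\ell$, the expected cost is at most
\[
\frac{QV}{2^Bn}\sum_\phi\sum_{\omega\in\Omega_\phi}\pi(\omega)y_\phi(\omega)\le\frac{1+\beta}{1-2\beta}V\le(1+\epsilon)V .
\]

\emph{Red's plans.}
Put $Q=2^B(1-\beta)/(1+\beta)$.
Give $\omega$ the demand $\lceil Q\pi(\omega)x_\theta(\omega)\rceil$, and propagate demands by sums at lotteries and maxima at opponent nodes.
The root demand is at most $Q(1+\beta)+L\le2^B$.
So $2^B$ tokens can be routed as above while meeting every demand.
A token that reaches an aborted outcome continues arbitrarily.
Costs are nonnegative, so the same computation with reversed inequalities gives an expected cost of at least
\[
\frac{(1-\beta)^2}{1+\beta}V\ge(1-\epsilon)V .
\]
This proves the claim for Red. \qed

\subsection{Proof of Theorem~\ref{th:upper}}
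\noindent
Let $C_{\min}$ be the smallest edge weight.
The default strategy of~\cite{agt} follows a shortest path for the edgewise maximum weights.
Let $\bar d_{\max}$ bound its cost over all starting nodes and types.

For an even integer $H$, form the public game whose nodes are the histories of length at most $H$ in which Red may select any terrain but changes it at most $R$ times.
A position without outgoing edges is a goal for every type and is treated as a leaf.
Let $u$ be the cost that Blue's type pays before the earliest of three events: its arrival at a goal, the first move that is illegal for Red's type, and time $H$.
Let $V_H\le\bar d_{\max}$ be the value of this game.

Extend any Blue plan by the default strategy after time $H$.
If Blue has not arrived by then against a legal Red plan, it has already paid at least $C_{\min}H/2$.
Its true cost is thus at most $(1+\eta)u$, where $\eta=2\bar d_{\max}/(C_{\min}H)$.

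Modify any Red plan so that it keeps the terrain fixed from its first illegal move, or from time $H$, onward.
The resulting plan is legal, and its true cost is at least $u$ against every Blue plan.

It follows that the lower and upper values of the AGT game both lie in $[V_H,(1+\eta)V_H]$.
Letting $H\to\infty$ shows that $V$ exists, and so it lies in this interval for every $H$.

Take as phases the maximal connected sets of histories with the same number of terrain changes.
They are passive for Red and form an $(R+1)$-phase decomposition.
Choose $H$ with $\eta\le\epsilon/3$, apply Proposition~\ref{prop:public} with error $\epsilon/3$, and convert the plans as above.
Blue's cost is at most $(1+\epsilon/3)^2V\le(1+\epsilon)V$.
Red secures at least $\frac{1-\epsilon/3}{1+\epsilon/3}V\ge(1-\epsilon)V$. \qed

\subsection{Proof of Lemma~\ref{lem:embed}}
\noindent
Add a start node with an edge to the root, and add two goal nodes.
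Use an initial terrain $G^0$ of level $0$ and a terrain $G^{j,s}$ of level $j$ for each $1\le j\le R$ and each label $s$.
Red may keep the terrain or move to any terrain of the next level.

At each Red node $v$ exactly one edge is \emph{open}.
In $G^{j(v)+1,s}$ it is the strike labeled $s$, if $v$ has one.
In all other cases it is the pass edge.
Edges leaving Blue nodes and the start node are always open.
Open edges cost a small $\zeta>0$.
The other edges of the staged game cost $\Lambda>\max u$, as do two new edges joining the goals in both directions.
Each leaf has an edge to goal $\theta$, whose weight is $\zeta$ plus the leaf's cost for type $\theta$.
Choose $\zeta$ so that these terms $\zeta$ total at most $\eta$ on every path.

Blue implements a staged plan by taking the open edge at each Red node.
An AGT plan of Red induces a staged plan, which selects the edge that it leaves open after the given sequence of positions.
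For such a pair, the AGT cost exceeds the staged cost by at most $\eta$.

Red implements a staged plan by changing the terrain exactly when it strikes.
Against these implementations, the staged history determines the AGT history.
An AGT plan of Blue therefore induces a staged plan, continued arbitrarily once it takes an edge of cost $\Lambda$.
For such a pair, the staged cost is at most the AGT cost.

These two comparisons give the claims on the value and on the guarantees. \qed

\subsection{Proof of Theorem~\ref{th:lower}(i)}
\noindent
By Lemma~\ref{lem:embed} with $\eta=\epsilon/2$, it is enough to bound $2\epsilon$-optimal strategies in a staged game with $V\ge1$.

\emph{Beliefs and entropy.}
In a forecast game, fix a Blue strategy with at most $2^B$ plans per type, where $B\ge0$ is real, and fix a Red plan.
Let $\mu_t$ be the posterior probability of $\theta=1$ after Blue's move in round $t$.
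It is a martingale with $\mu_0=1/2$, so $\E\sum_t(\Delta\mu_t)^2\le1/4$.

Given the public past, let $\sigma_t\le1/2$ be the probability of Blue's rarer move, and let $J_t$ be the change of $\mu$ caused by that move, with $J_t=0$ if $\sigma_t=0$.
Writing $\E_t$ for this conditional expectation,
\begin{equation}\label{eq:two}
\E_t(\Delta\mu_t)^2=\frac{\sigma_tJ_t^2}{1-\sigma_t},\qquad \E_t|\Delta\mu_t|=2\sigma_t|J_t| .
\end{equation}
At most $2^{B+1}$ move sequences can occur.
The binary entropy of $\sigma_t$ is at least $2\sigma_t$ bits, so the chain rule for entropy gives
\begin{equation}\label{eq:entropy}
\E\sum_t\sigma_t\le(B+1)/2 .
\end{equation}

\emph{The game.}
For $\epsilon\le10^{-5}$, let
\[
k=\lfloor\sqrt R\rfloor,\quad s=\frac1{10k},\quad \delta=\frac{12000\,\epsilon}{k},
\]
so that $k\delta\le0.12$.
Use the stakes $\pm s$, together with $n=2\lceil1/\delta\rceil$, $T=n^2\lceil\log_2(1/\epsilon)\rceil$ and $\kappa=1$.
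The costs $c_\theta$ are multiples of $s/n$ in $[0,1+R]$.
A node records the round, the turn, $z$, the costs, and the number of bets.
The game therefore has the stated size and degree.

Suppose that Blue's strategy is $2\epsilon$-optimal.
By~\eqref{eq:value}, its expected cost is at most $1+4\epsilon$.

\emph{Red's response.}
Red keeps an integer $I$, initially $0$.
After each move of Blue, it bets $+s$ and increments $I$ as long as $\mu-z\ge(I+1)\delta$.
It bets $-s$ and decrements $I$ as long as $\mu-z\le(I-1)\delta$.
It \emph{quits}, passing forever, as soon as it has placed $k^2$ bets, or $|I|=k$, or the prescribed bet would make a cost negative.

Let $N_t$ be the number of bets in round $t$.
Let $A$ be the sum of $b(\mu-z)$ over the bets placed so far, each evaluated when it is placed.
All bets in one round have the same sign.
If they move the counter from $I$ to $I'$, they add at least $s\delta(I'-I)I'$ to $A$.
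Since $2(I'-I)I'=(I'-I)^2+I'^2-I^2$, at all times
\begin{equation}\label{eq:gain}
A\ge\frac{s\delta}{2}\Big(\sum_tN_t^2+I^2\Big)\ge0 .
\end{equation}
The expected cost is $1+\E A+\prob(z\ne\theta)$, evaluated at the end of play.
As $s\delta/2=600\epsilon/k^2$, we obtain
\begin{equation}\label{eq:budget}
\E\Big[\sum_tN_t^2+I^2\Big]\le\frac{k^2}{150},\qquad \prob(z\ne\theta)\le4\epsilon .
\end{equation}

\emph{Red rarely quits.}
By~\eqref{eq:budget}, the first two reasons for quitting together have probability at most $1/150$.
For the third, note that $c_1-c_0=sI$ and
\[
(1-\mu)c_0+\mu c_1=1+A+S,
\]
where $S=\sum_t sI_{t-1}\Delta\mu_t$ is a martingale with variance at most $1/400$.
These identities, inequality~\eqref{eq:gain}, and $|sI|\le1/10$ would all remain true after the prescribed bet.
A negative cost would therefore imply $S<-9/10$.
By Kolmogorov's inequality, this has probability less than $1/300$.
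Red thus quits with probability at most $1/100$.

\emph{The belief must move.}
Let $\tau$ be the round in which Red quits or the game ends.
After each round that Red finishes without quitting, we have $|\mu-z-I\delta|<\delta$ and $|I|<k$, so $|\mu-z|<0.12$.
If Red never quits and the final position is $\theta$, then $|\mu_\tau-1/2|\ge0.38$.
Hence
\[
\E\sum_{t\le\tau}(\Delta\mu_t)^2\ge(0.99-4\epsilon)\,0.38^2\ge0.14 .
\]

\emph{Large jumps contribute little.}
In a round $t\le\tau$ in which Red does not quit, $|\Delta\mu_t|\le(N_t+3)\delta$.
If also $|\Delta\mu_t|>4\delta$, then $|\Delta\mu_t|\le4N_t\delta$.
In the quitting round, $(\Delta\mu_t)^2\le1$.
By~\eqref{eq:budget}, jumps larger than $4\delta$ contribute at most
\[
16\delta^2k^2/150+1/100\le0.02
\]
to the expected sum above.

By~\eqref{eq:two}, $\E_t(\Delta\mu_t)^2\le2\sigma_tJ_t^2$.
If $|J_t|\le4\delta$, this is at most $32\delta^2\sigma_t$.
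Otherwise it is at most twice the contribution of large jumps in that round.
With~\eqref{eq:entropy}, this yields
\[
0.14\le16\delta^2(B+1)+0.04 .
\]
Thus $B+1\ge1/(160\delta^2)$.
Since $k^2\ge R/4$, we have $B\ge cR/\epsilon^2$ for suitable $c$ and $\epsilon_0$. \qed

\subsection{Proof of Theorem~\ref{th:lower}(ii)}
\noindent
Let $\zeta=10^{-4}$ and $\epsilon\le\zeta^3$.
Put $\beta=\epsilon/\zeta$ and use the offer game with
\[
J^2=\frac\zeta R,\quad \lambda=\frac{2\beta^2}{\zeta},\quad T=\Big\lfloor\frac R{8\lambda}\Big\rfloor\ge\frac R{16\lambda}.
\]
Choose the offers so densely that every $g\in\mathbb{R}^2$ with $\|g\|\le2/\beta+1$ has an offer $v$ with $|\langle g,v\rangle|\le\zeta/T$.
As in part (i), it is enough to consider a Red strategy that mixes at most $2^B$ plans and secures $1-2\epsilon$.

\emph{Red's shortfall.}
At the start of a round, let $e_\theta$ be $c_\theta$ minus the least expected cost that type $\theta$ can obtain from the current history against this strategy.
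Since Blue may stop, $e_\theta\ge0$.
At terminal histories put $e_\theta=0$.
Initially $e_0+e_1\le4\epsilon$.

Suppose that Blue offers $v$ and that Red then strikes with conditional probability $\lambda+b$.
Both types can make this offer, so the next shortfalls satisfy
\begin{equation}\label{eq:shortfall}
\E e'_\theta\le e_\theta+bv_\theta,\qquad\theta\in\{0,1\}.
\end{equation}

\emph{A potential.}
Let $\psi(x)=1-\exp(-x)$ and
\[
\Psi=\psi(e_0/\beta)+\psi(e_1/\beta)+\|\mathbf c-\mathbf 1\|^2\ge0 .
\]
For every real $y$, we have $\exp(-y)-1+y\ge\exp(-1)\min\{y^2,1\}$.
Hence, for $x\le1$,
\[
\psi(x+y)\le\psi(x)+\psi'(x)y-\tfrac18\min\{y^2,1\}.
\]
The function $\psi$ is increasing and concave.
When $e_0,e_1\le\beta$, inequality~\eqref{eq:shortfall} therefore gives
\begin{equation}\label{eq:drift}
\begin{split}
\E\Delta\Psi\le{}&b\langle g,v\rangle+J^2\,\E(\xi+\lambda^2)\\
&-\tfrac18\min\{b^2J^2/\beta^2,1\},
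\end{split}
\end{equation}
where $g_\theta=\psi'(e_\theta/\beta)/\beta+2(c_\theta-1)$, so that $\|g\|\le2/\beta+1$.

Test Red's strategy by deterministically making an offer with $|\langle g,v\rangle|\le\zeta/T$ in each round.
End the test when the game ends or some $e_\theta$ exceeds $\beta$.
Call a round \emph{bad} if $|b|\ge\lambda/2$.
Since $J^2/\beta^2=2/(\lambda R)$, the minimum in~\eqref{eq:drift} is at least $|b|/R$ in a bad round.
Initially $\Psi\le4\zeta$, and $J^2(R+\lambda^2T)\le2\zeta$.
Summing~\eqref{eq:drift} gives
\[
\E\Psi_{\mathrm{end}}+\frac1{8R}\,\E\sum_{\mathrm{bad}}|b|\le7\zeta .
\]

\emph{Counting rounds.}
If the test ends because $e_\theta>\beta$ or $\|\mathbf c-\mathbf 1\|>1/2$, then $\Psi>1/4$.
This has probability at most $28\zeta$.
The expected number of strikes is at most
\[
\tfrac32\lambda T+56\zeta R\le\big(\tfrac3{16}+56\zeta\big)R .
\]
By Markov's inequality, the test therefore lasts $T$ rounds with probability at least $1-\frac3{16}-84\zeta\ge\frac34$.
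The expected number of bad rounds is at most $112\zeta R/\lambda\le T/4$.

So in expectation at least $T/2$ rounds are not bad.
In each of them, Red's answer has conditional entropy at least $\frac\lambda2\log_2\frac2\lambda$.
The whole sequence of answers takes at most $2^B$ values.
By the chain rule,
\[
B\ge\frac{T\lambda}{4}\log_2\frac2\lambda\ge\frac R{64}\log_2\frac{\zeta^3}{\epsilon^2}\ge\frac R{64}\log_2\frac1\epsilon .
\]
This proves (ii). \qed

\subsection{Proof of Theorem~\ref{th:voi}}
\noindent
Red will bet in proportion to its belief, following Kelly~\cite{kelly}.
Fix $\chi=\eta/10$.
Use the forecast game with $\kappa=6\ln(1/\chi)$ and $T=n^2\lceil\log_2(\kappa/\chi)\rceil$, where $n$ is the largest even integer for which $T\le R$.
For large $R$, the number $n^2$ is at least a constant multiple of $R$, with the constant depending only on $\eta$.
By~\eqref{eq:value}, $V\le1+\chi$.

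Represent the costs by the affine function $f(x)=(1-x)c_0+xc_1$.
With a suitable stake, a bet at position $z$ turns $f$ into any affine function with the same value at $z$.
Put $A_1(x)=x+\chi$ and $A_0(x)=1-x+\chi$.
For each $q\in\{0,1/T,\dots,1\}$, the menu contains the bet that turns $f$ into
\begin{equation}\label{eq:kelly}
x\mapsto f(z)\Big[q\frac{A_1(x)}{A_1(z)}+(1-q)\frac{A_0(x)}{A_0(z)}\Big].
\end{equation}
This function is positive on $[0,1]$.
The initial function $f\equiv1$ has this form with $q_0=1/2$.

Fix a Blue strategy with at most $2^B$ plans per type.
In round $t$, Red places one bet with $|q_t-\mu_t|\le1/T$.
Let $F_t=f(z_t)$ and
\[
D_t=\Delta\ln A_1(z_t)-\Delta\ln A_0(z_t),\qquad|D_t|\le\frac2{n\chi}.
\]
By~\eqref{eq:kelly} and concavity of the logarithm,
\[
\Delta\ln F_t\ge\Delta\ln A_0(z_t)+q_{t-1}D_t .
\]
Given the history through Blue's move in round $t$, the mean of $\Delta\ln A_\theta(z_t)$ is $\Delta\ln A_0(z_t)+\mu_tD_t$.
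So the mean of $\ln(F_t/A_\theta(z_t))$ decreases in round $t$ by at most $\frac2{n\chi}(\E|\Delta\mu_t|+1/T)$.

We bound the variation of the belief in the classical way~\cite{aumann}, with entropy in place of the number of rounds.
By~\eqref{eq:two}, \eqref{eq:entropy} and the Cauchy--Schwarz inequality,
\[
\E\sum_t|\Delta\mu_t|\le2\sqrt{\frac{B+1}{2}\cdot\frac14}\le\sqrt{B+1}.
\]
The total decrease is thus at most $4\sqrt{B+1}/(n\chi)$.
Assume that $B+1\le n^2\chi^4/16$, so that this is at most $\chi$.
The initial value is $-\ln(\frac12+\chi)\ge\ln2-2\chi$.
At the end of play, therefore,
\[
\E\ln\big(F/A_\theta(z)\big)\ge\ln2-3\chi .
\]

If $z=\theta$, then $c_\theta=F\ge F/A_\theta(z)$.
In every case $f$ is a nonnegative combination of $A_0$ and $A_1$, which take values in $[\chi,1+\chi]$.
Hence
\[
c_\theta\ge\frac{\chi F}{1+\chi}\ge\chi^3\frac F{A_\theta(z)} .
\]
With $P=\prob(z\ne\theta)$, we get $\E\ln c_\theta\ge\ln2-3\chi-\kappa P/2$.
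By Jensen's inequality, the expected cost is at least
\[
2\exp(-3\chi-\kappa P/2)+\kappa P\ge2-6\chi .
\]

Embed the game by Lemma~\ref{lem:embed} with error $\chi/2$.
The AGT value is at most $1+\frac32\chi$.
Every Blue strategy with at most $2^B$ plans per type has worst-case cost at least $2-\frac{13}2\chi\ge(2-\eta)(1+\frac32\chi)$.
For small enough $c_\eta$ and large $R$, the choice $B=c_\eta R$ satisfies the assumption on $B$. \qed

\subsection{Proof of Theorem~\ref{th:depth}}
\noindent
(i) Let $a_i(h)$ be the largest depth of an $i$-fork in the subtree at $h$.
Both $a_\blue$ and $a_\red$ are nonincreasing along paths and are at most $D$.
Take as phases the maximal connected sets on which both are constant.
A path meets at most $2D+1$ phases.

In a given phase, choose $i$ with $a_i\le a_{-i}$.
A node of $i$ with two children in the phase would give $a_i\ge a_{-i}+1$.
So the phase is passive for $i$, and Proposition~\ref{prop:public} applies.

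(ii) Take the forecast game from the proof of Theorem~\ref{th:lower}(i) with $\epsilon=\epsilon_0$, unfolded into a tree.
Its depth is at most $2T+R=O(R)$, and each node has at most three children.
A move can be encoded by at most two binary choices of its owner.
Inserting forced moves for the other player, we encode each move in at most four levels of a fork.
So, for an absolute constant $C$ and $R=\lfloor D/C\rfloor\ge1$, the game can be copied onto part of a fork of depth $D$.

Keep the paths of the given tree that join the root to this copy and connect its nodes.
Call a move \emph{forbidden} if it leaves these paths before the copied game has ended.
Give every leaf below a copied terminal node the costs of that node.
At any other leaf, assign cost $0$ if Red made the first forbidden move, and the largest cost of the forecast game if Blue did.

Replacing a forbidden move by any permitted continuation weakly improves a plan against every opposing plan.
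The value is therefore unchanged, and every $\epsilon_0$-optimal Blue strategy induces one in the forecast game with no more plans.
By the proof of Theorem~\ref{th:lower}(i), it needs $\Omega(R)=\Omega(D)$ bits. \qed

\end{document}
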